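\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Effective forecast horizons in a mean-field equilibrium with market impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
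Traders who act on a common signal over different horizons move the price that
they are forecasting. Lecl\`ere and Rosenbaum describe this feedback by a
linear mean-field model. We give a short proof of their main results. It rests
on the observation that instantaneous impact amounts to replacing the horizon
distribution by a compound geometric one, which yields a single formula for the
price kernel. Under their contraction condition, there is exactly one
equilibrium kernel that vanishes at infinity. Under their scaling and a weaker
form of their uniform tail condition, the price converges to its martingale
component as agents come to anticipate all of their impact. For fractional-type
signals, Gamma horizons and their smoothness assumptions on the data, we recover
their H\"older exponents for every equilibrium kernel that is bounded at
infinity, without their Gamma-regularity and nonresonance hypotheses.
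\end{abstract}

\section{Introduction}\label{sec:intro}

A predictable price move attracts trading, and the impact of that trading alters
the move itself. One would like to know how much predictability, and how much
roughness, is left in the price once forecasts and impact agree with each other.
Lecl\`ere and Rosenbaum \cite{LR} study this question for a continuum of agents
with different forecast horizons, using the propagator description of impact
\cite{BGPW,Gatheral}. A related question is treated by Bonart \cite{Bonart} in a
different, discrete-time economy of arbitrageurs.

\medskip
In the model of \cite{LR}, the price is the sum of a martingale, a Volterra
signal with kernel $K$, and an impact term with propagator $G$. Horizons are
distributed according to a probability measure $\nu$, and each agent anticipates
a fraction $\alpha\in[0,1]$ of the impact. Write $g=G(0)$ and $\cH f=G'\ast f$,
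and let $\cS_\nu f$ be the average of the shifts $f(\cdot+\lambda)$ under $\nu$.
The Volterra kernel $\phi$ of the aggregate position and the kernel $\cK$ of the
signal-driven part of the price satisfy
\begin{equation*}
\phi=(\cS_\nu-\Id)(K+\alpha g\phi+\alpha\cH\phi),
\qquad
\cK=K+g\phi+\cH\phi.
\end{equation*}
The troublesome term is $\alpha g\phi$. It can be as singular as $K$, whereas
$\cH\phi$ is bounded. We remove it by changing the horizon distribution. Let
$\mu$ be the law of a sum of $N$ independent horizons, where $N\geq1$ is an
independent geometric variable with mean $\sigma=1+\alpha g$. For kernels that
are bounded at infinity, the two equations become
\begin{equation}\label{eq:intro}
\begin{aligned}
\sigma\phi&=(\cS_\mu-\Id)(K+\alpha\cH\phi),\\
\sigma\cK&=\bigl(1-(1-\alpha)g\bigr)K+g\,\cS_\mu(K+\alpha\cH\phi)+\cH\phi.
\end{aligned}
\end{equation}
The unknown now enters the right-hand sides only through $\cH\phi$.

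\medskip
We deduce the three main conclusions of \cite{LR} from \eqref{eq:intro}, each
from one property of $\mu$.
\begin{itemize}
\item \emph{The measure $\mu$ is a probability.} Under the contraction condition
of \cite{LR}, a Neumann series then gives existence and uniqueness
\cite[Proposition~3.3 and Theorem~A.6]{LR}. In Theorem~\ref{thm:existence},
uniqueness holds among all locally square-integrable kernels that vanish at
infinity, and no iterate $\cS_\nu^nK$ has to be bounded.

\item \emph{Its mass escapes to infinity} when $\alpha\uparrow1$ and $G$ is
rescaled so that $(1-\alpha)g=1$. Under a uniform tail condition, the price then
converges to its martingale component. Theorem~\ref{thm:limit} contains
\cite[Proposition~4.1 and Corollary~4.5]{LR}.

\item \emph{For Gamma horizons, its density has the same power at zero as that
of $\nu$.} For a fractional-type signal, one application of dominated
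convergence then gives the local behaviour of $\phi$ and $\cK$.
Theorem~\ref{thm:regularity} contains \cite[Propositions~5.2--5.4]{LR}. It keeps
their assumptions on $K$ and $G$, but assumes neither a local expansion of the
solution nor a nonresonance condition.
\end{itemize}

The ingredients of this argument have precedents. Compound geometric laws are
the classical solutions of defective renewal equations
\cite[Chapter~XI]{Feller}, and summing the feedback in this way is the forward
solution familiar from rational expectations models \cite{BK}. The operator
$\cS_\mu$ occurs in \cite{LR} as an Abel mean in the proof of Lemma~A.2, and in
Lemma~C.1, where its reading as a geometric sum controls an error term. We also
take from \cite{LR} the derivation of the kernel equation, the elementary bounds
of Lemma~\ref{lem:mapping}, the contraction step and the formula for
$(\cH\phi)'$.

Our contribution is to write the equilibrium and the price in terms of $\mu$
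from the outset. This dispenses with the construction and extension of the Abel
operator in \cite[Lemmas~A.1--A.4]{LR}, with the family of resolvents in
\cite[Appendix~C]{LR}, and with the hypergeometric asymptotics and perturbation
estimates in \cite[Propositions~B.1 and~B.2]{LR}. We also replace their appeal to
the converse of Kolmogorov's criterion \cite{ASVY} by a direct argument.

\medskip
Section~\ref{sec:model} recalls the model. Section~\ref{sec:equilibria}
establishes \eqref{eq:intro}, and then existence and uniqueness.
Section~\ref{sec:limit} concerns the limit $\alpha\uparrow1$, and
Section~\ref{sec:rough} concerns rough signals. The results of these last two
sections are proved in the appendices. No result of \cite{LR} is used in the
proofs.

\section{Prices, positions and forecast horizons}\label{sec:model}

\subsection{Price components and equilibrium}

The setting is that of \cite[Section~2]{LR}. Let $B$ be an $(\F_t)$-Brownian
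motion. Let $M$ be a continuous square-integrable $(\F_t)$-martingale whose
paths are locally H\"older of every order below $1/2$. Write
$(k\ast\diff B)_t=\int_0^tk(t-s)\,\diff B_s$. Given an aggregate position $\Pi$,
the signal, the impact and the observed price are
\begin{equation*}
P=K\ast\diff B,
\qquad
I_t=G(0)\Pi_t+\int_0^tG'(t-s)\Pi_s\,\diff s,
\qquad
S=M+P+I,
\end{equation*}
and $X=P+I$ is the signal-driven component. Fix $\alpha\in[0,1]$ and a
probability measure $\nu$ on $(0,\infty)$. The position $\Pi$ is an
\emph{equilibrium} if $\Pi_t=\int\pi_t^\lambda\,\nu(\diff\lambda)$, where, for
$\nu$-almost every horizon $\lambda$,
\begin{equation*}
\pi_t^\lambda
=\E\bigl[P_{t+\lambda}-P_t+\alpha(I_{t+\lambda}-I_t)\mid\F_t\bigr],
\qquad t\geq0.
\end{equation*}

\subsection{Standing assumptions and notation}

Let $\cV$ be the vector space of Borel functions on $(0,\infty)$ that lie in
$L^2(0,T)$ for every $T$ and are bounded on some half-line $[R,\infty)$. Let
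$\cV_0$ consist of those that tend to zero at infinity. Neither space needs a
norm. The bounded elements of $\cV_0$ form a Banach space $\cB_0$ under
$\norm{\cdot}_\infty$. As in \cite{LR}, we always assume
\begin{equation*}
K\in\cV_0,\qquad
G\in\mathcal C^2([0,\infty)),\qquad
G'\in L^1(\R_+)\cap\cB_0,\qquad
g:=G(0)\geq0.
\end{equation*}
For a probability measure $\theta$ on $(0,\infty)$, put
\begin{equation*}
\cS_\theta f(\tau)=\int f(\tau+\lambda)\,\theta(\diff\lambda),
\qquad
\cD_\theta=\cS_\theta-\Id,
\qquad
\cH f(\tau)=\int_0^\tau G'(\tau-s)f(s)\,\diff s.
\end{equation*}
Identities between kernels are meant almost everywhere.\footnote{When the
horizon averages involved converge at every point, the identities and estimates
below may also be read pointwise, with the same proofs.}

\begin{lemma}[Mapping properties]\label{lem:mapping}
The operator $\cS_\theta$ preserves $\cV$, $\cV_0$ and $\cB_0$, and
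$\cS_\theta\cS_{\theta'}=\cS_{\theta\ast\theta'}$ on $\cV$. The operator $\cH$
maps $\cV$ into the bounded continuous functions, and $\cV_0$ into $\cB_0$.
\end{lemma}

\begin{proof}
Let $f\in\cV$ be bounded on $[R,\infty)$. We have
$|\cS_\theta f(\tau)|\leq\sup_{s\geq\tau}|f(s)|$ and, by Minkowski's inequality,
\begin{equation}\label{eq:minkowski}
\norm{\cS_\theta|f|}_{L^2(0,T)}
\leq\int\norm{f}_{L^2(\lambda,\lambda+T)}\,\theta(\diff\lambda)<\infty,
\end{equation}
the integrand being bounded. With Fubini's theorem, this gives the assertions on
$\cS_\theta$. The function $\cH f$ is continuous because $G'$ is, and
\begin{equation*}
|\cH f(\tau)|
\leq\norm{f}_{L^1(0,R)}\sup_{s\geq(\tau-R)^+}|G'(s)|
+\int_0^{(\tau-R)^+}|G'(s)|\,|f(\tau-s)|\,\diff s.
\end{equation*}
The right-hand side is bounded. If $f\in\cV_0$, it tends to zero by dominated
convergence.
\end{proof}

We use two standard facts. The first is the stochastic Fubini theorem
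\cite{Veraar}: for a finite measure $\theta$ and a measurable deterministic
function $f$ with $\int\norm{f(x,\cdot)}_{L^2(0,t)}\,\theta(\diff x)<\infty$, the
integrals of $f(x,s)$ against $\theta(\diff x)$ and against $\diff B_s$ on
$[0,t]$ commute. The second is Kolmogorov's criterion \cite[Chapter~I]{RY} in
its Gaussian form: a centred Gaussian process with
$\E|Z_t-Z_s|^2\leq C|t-s|^{2\rho_0}$ on $[0,T]$ has a modification that is
H\"older on $[0,T]$ of every order $\rho<\rho_0$.

A process has \emph{critical H\"older exponent} $\rho^*$ if almost all its paths
are locally H\"older of every order below $\rho^*$ and of no order above
$\rho^*$.

\section{Equilibria and effective horizons}\label{sec:equilibria}

\subsection{Reduction of the kernel equation}

We start from the characterization in \cite[Proposition~3.1]{LR}. Its
integrability conditions hold automatically on $\cV$.

\begin{proposition}[Kernel equation]\label{prop:kernel}
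Let $\phi\in\cV$. The position $\Pi=\phi\ast\diff B$ is an equilibrium if and
only if
\begin{equation}\label{eq:kernel}
\phi=\cD_\nu(K+\alpha g\phi+\alpha\cH\phi).
\end{equation}
Moreover, $X=\cK\ast\diff B$ with $\cK:=K+g\phi+\cH\phi$.
\end{proposition}

\begin{proof}
Stochastic Fubini gives $I=(g\phi+\cH\phi)\ast\diff B$. Hence
$P+\alpha I=F\ast\diff B$ with $F=K+\alpha g\phi+\alpha\cH\phi\in\cV$, and
$\pi^\lambda=(F(\cdot+\lambda)-F)\ast\diff B$. By \eqref{eq:minkowski},
stochastic Fubini applies again, so these positions aggregate to
$\cD_\nu F\ast\diff B$. By It\^o's isometry, this equals $\Pi$ exactly when
$\phi=\cD_\nu F$.
\end{proof}

Set $\sigma=1+\alpha g$ and $c=\alpha g/\sigma\in[0,1)$. The \emph{effective
horizon distribution} is the probability measure
\begin{equation}\label{eq:mu}
\mu:=(1-c)\sum_{n\geq1}c^{n-1}\nu^{\ast n},
\qquad\text{which satisfies}\qquad
\mu=(1-c)\nu+c\,\nu\ast\mu.
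\end{equation}

\begin{proposition}[Change of horizons]\label{prop:effective}
A kernel $\phi\in\cV$ solves \eqref{eq:kernel} if and only if
\begin{equation}\label{eq:reduced}
\sigma\phi=\cD_\mu(K+\alpha\cH\phi).
\end{equation}
For such a kernel, with $A:=(1-(1-\alpha)g)/\sigma$,
\begin{equation}\label{eq:price}
\cK=AK+\frac{g}{\sigma}\,\cS_\mu(K+\alpha\cH\phi)+\frac1\sigma\,\cH\phi.
\end{equation}
\end{proposition}

\begin{proof}
With $u=K+\alpha\cH\phi$, equation \eqref{eq:kernel} reads
$(\Id-c\cS_\nu)\sigma\phi=\cD_\nu u$. The operators $\cS_\nu$ and $\cS_\mu$
commute, and \eqref{eq:mu} gives
\begin{equation*}
(\Id-c\cS_\nu)\cD_\mu=\cD_\nu,
\qquad\text{hence}\qquad
(\Id+c\cD_\mu)(\Id-c\cS_\nu)=(1-c)\Id.
\end{equation*}
By the first identity, \eqref{eq:kernel} says that
$(\Id-c\cS_\nu)(\sigma\phi-\cD_\mu u)=0$. By the second, $\Id-c\cS_\nu$ is
injective on $\cV$. This proves the equivalence. Inserting
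$\phi=(\cS_\mu u-K-\alpha\cH\phi)/\sigma$ in the term $g\phi$ of $\cK$ gives
\eqref{eq:price}.
\end{proof}

The condition $A=0$, that is $(1-\alpha)g=1$, is the rough-signal cancellation
condition of \cite{LR}. When it holds, $\sigma=g$, $c=\alpha$ and
\begin{equation}\label{eq:cancel}
\cK=\cS_\mu(K+\alpha\cH\phi)+(1-\alpha)\cH\phi.
\end{equation}

\subsection{Existence and uniqueness of a decaying kernel}

The following spaces serve only to express our conclusions in the form given in
\cite{LR}. Let $n_0=\inf\{n\geq0:\cS_\nu^nK\in\cB_0\}$. If $n_0<\infty$ and
$p\geq0$, let $\cY_K^p\subset\cV_0$ be the set of functions
$f=f_0+\sum_{0\leq j<n_0}a_j\cS_\nu^jK$, with $f_0\in\cB_0$ and $a_j\in\R$, for
which
\begin{equation*}
\norm{f}_{\cY_K^p}
:=\inf\Bigl\{\sup_{\tau>0}(1+\tau)^p|f_0(\tau)|+\sum_j|a_j|\Bigr\}<\infty.
\end{equation*}
The infimum runs over such decompositions. The decomposition is in fact unique
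\cite[Lemma~A.3]{LR}, so this is the norm of \cite{LR}, but our proofs do not
use that fact.

\begin{theorem}[Existence and uniqueness]\label{thm:existence}
Let $\cT=(\alpha/\sigma)\cD_\mu\cH$, and assume that
$q:=\norm{\cT}_{\cB_0\to\cB_0}<1$. Then
\begin{equation}\label{eq:series}
\phi=\frac1\sigma\sum_{n\geq0}\cT^n\cD_\mu K
\end{equation}
is the only solution of \eqref{eq:kernel} in $\cV_0$, and $\phi\ast\diff B$ is
an equilibrium. If $n_0<\infty$, then $\phi\in\cY_K^0$, so $\phi$ is also the
only solution in $\cY_K^0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:mapping}, $\cT$ maps $\cV_0$ into $\cB_0$. For $f,x\in\cV_0$,
the equation $x=f+\cT x$ therefore says that $x-f$ lies in $\cB_0$ and is fixed
by the contraction $y\mapsto\cT f+\cT y$. It thus has exactly one solution in
$\cV_0$, namely
\begin{equation}\label{eq:neumann}
x=\sum_{n\geq0}\cT^nf\in f+\cB_0,
\qquad\text{and}\qquad
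\norm{x-f}_\infty\leq\frac{\norm{\cT f}_\infty}{1-q}.
\end{equation}
Equation \eqref{eq:reduced} is the case $f=\cD_\mu K/\sigma$, so
Propositions~\ref{prop:kernel} and~\ref{prop:effective} give the first
assertion. If $n_0<\infty$, splitting the series \eqref{eq:mu} gives
\begin{equation}\label{eq:split}
\cS_\mu K
=(1-c)\sum_{n=1}^{n_0}c^{n-1}\cS_\nu^nK+c^{n_0}\cS_\mu\cS_\nu^{n_0}K\in\cY_K^0.
\end{equation}
Hence $\phi\in\cD_\mu K/\sigma+\cB_0\subset\cY_K^0$.
\end{proof}

\begin{remark}[The Abel operator]\label{rem:abel}
Collecting powers of $\cS_\nu$ shows that the operator
$Q_c=\sum_{n\geq0}c^n\cS_\nu^n\cD_\nu$ of \cite{LR} equals $\cD_\mu$. The
condition $q<1$ and the series \eqref{eq:series} are therefore exactly those of
\cite[Proposition~3.3 and Theorem~A.6]{LR}. The correction called $\eta_\alpha$
there is $\sigma\phi-\cD_\mu K\in\cB_0$.
\end{remark}

\section{The limit of full impact anticipation}\label{sec:limit}

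\subsection{The scaled family}

Fix $G$ with $G(0)=1$ and keep the notation $\cH f=G'\ast f$. As in
\cite[Section~4]{LR}, consider for $\alpha<1$ the model with propagator
$G/(1-\alpha)$, and write its position kernel as $(1-\alpha)\Phi_\alpha$. The
cancellation condition holds, so the effective horizon distribution $\mu_\alpha$
is given by \eqref{eq:mu} with $c=\alpha$. Equations \eqref{eq:reduced} and
\eqref{eq:cancel} become
\begin{align}
\Phi_\alpha&=\cD_{\mu_\alpha}(K+\alpha\cH\Phi_\alpha),\label{eq:scaled}\\
\cK_\alpha:=K+(\Id+\cH)\Phi_\alpha
&=\cS_{\mu_\alpha}(K+\alpha\cH\Phi_\alpha)+(1-\alpha)\cH\Phi_\alpha.
\label{eq:scaled_price}
\end{align}
The observed price is $S^\alpha=M+X^\alpha$, where
$X^\alpha=\cK_\alpha\ast\diff B$.

\subsection{Convergence of prices and positions}

Formula \eqref{eq:scaled_price} lets us treat the price first. The convergence
of the position kernels, which is the starting point in \cite{LR}, comes out as
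a consequence.

\begin{theorem}[Martingale limit]\label{thm:limit}
For $\alpha\in[\alpha_0,1)$, let $\Phi_\alpha\in\cV_0$ solve \eqref{eq:scaled}.
Assume that there is $w\in\cB_0$ such that
\begin{equation}\label{eq:tail}
|\cH\Phi_\alpha|\leq w\qquad\text{for all }\alpha\in[\alpha_0,1).
\end{equation}
Then the following hold as $\alpha\uparrow1$.
\begin{enumerate}[label=(\roman*)]
\item For every $T>0$,
$\sup_{t\leq T}\E|S_t^\alpha-M_t|^2=\sup_{t\leq T}\E|X_t^\alpha|^2\to0$.
\item If $n_0<\infty$, then $\cK_\alpha\to0$ in $\cY_K^0$.
\item If $n_0<\infty$ and $\norm{G'}_1<1$, then $(\Id+\cH)\Phi=-K$ has exactly
one solution in $\cY_K^0$, and $\Phi_\alpha\to\Phi$ in $\cY_K^0$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:limit} contains the proof.

\begin{remark}[The tail condition]\label{rem:tail}
The hypotheses of \cite[Proposition~4.1]{LR} imply those of all three parts.
They include $n_0<\infty$ and $\norm{G'}_1<1$. They also require, for some
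$p>0$, that $(\Phi_\alpha)$ be bounded in $\cY_K^p$, that
$(1+\tau)^p\cH\cS_\nu^jK(\tau)$ be bounded for $j<n_0$, and that
$J:=\int_0^\infty(1+s)^p|G'(s)|\,\diff s$ be finite. Since
$1+\tau\leq(1+s)(1+\tau-s)$ for $0\leq s\leq\tau$,
\begin{equation*}
(1+\tau)^p|\cH f_0(\tau)|\leq J\sup_{s>0}(1+s)^p|f_0(s)|.
\end{equation*}
Applying $\cH$ to the decomposition of $\Phi_\alpha$ thus gives \eqref{eq:tail}
with $w(\tau)=C(1+\tau)^{-p}$.
\end{remark}

\section{Rough signals and Gamma horizons}\label{sec:rough}

\subsection{Specification}

We return to fixed $\alpha$ and $G$. Let $H\in(0,1/2)$ and $a=H-1/2$. We make
the assumptions on the data of \cite[Section~5.1]{LR}:
\begin{itemize}
\item $K\in\mathcal C^1((0,\infty))$, with $K(\tau)\sim\tau^a$ and
$K'(\tau)\sim a\tau^{a-1}$ as $\tau\downarrow0$, and $K'$ is bounded on
$[r,\infty)$ for every $r>0$;
\item $G''\in L^1(\R_+)\cap L^\infty(\R_+)$;
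\item $\nu$ is the Gamma law with shape $\xi>0$ and rate $\beta>0$.
\end{itemize}
Set $\zeta=\min(\xi,1)$ and $b=a+\zeta$, so that $a<b<1$.

\subsection{Local behaviour of positions and prices}

\begin{theorem}[Local regularity]\label{thm:regularity}
Under these assumptions, let $\phi\in\cV$ solve \eqref{eq:kernel}. Then $\phi$
and $\cK$ have $\mathcal C^1$ versions on $(0,\infty)$, which behave as follows
when $\tau\downarrow0$.
\begin{enumerate}[label=(\roman*)]
\item $\phi(\tau)\sim-\tau^a/\sigma$ and $\phi'(\tau)\sim-a\tau^{a-1}/\sigma$.
The position $\Pi$ has critical H\"older exponent $H$.

\item If $A\neq0$, then $\cK(\tau)\sim A\tau^a$ and
$\cK'(\tau)\sim Aa\tau^{a-1}$. The process $X$ has critical H\"older exponent
$H$.

\item If $A=0$ and $\xi<1$, then
\begin{equation*}
\cK'(\tau)\sim L\tau^{b-1},
\qquad
L:=-(1-\alpha)\beta^\xi\,\frac{\Gamma(1-b)}{\Gamma(-a)}\neq0.
\end{equation*}
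When $b>0$, the limit $\ell=\cK(0+)$ exists and is finite. The kernel $\cK$ and
the critical H\"older exponent $\rho^*$ of $X$ satisfy
\begin{equation*}
\begin{array}{lll}
\cK(\tau)\sim(L/b)\tau^b, & \rho^*=H+\xi, & \text{if }b<0,\\[2pt]
\cK(\tau)\sim L\log\tau, & \rho^*=1/2, & \text{if }b=0,\\[2pt]
\cK(\tau)-\ell\sim(L/b)\tau^b, & \rho^*=1/2, & \text{if }b>0,\ \ell\neq0,\\[2pt]
\cK(\tau)\sim(L/b)\tau^b, & \rho^*=\min(1,H+\xi), & \text{if }b>0,\ \ell=0.
\end{array}
\end{equation*}

\item If $A=0$ and $\xi\geq1$, then $\cK'(\tau)=O(\tau^a)$ and
$\cK(\tau)=\ell+O(\tau^{a+1})$ for some $\ell\in\R$. The process $X$ has
critical H\"older exponent $1/2$ if $\ell\neq0$. It is almost surely locally
H\"older of every order below $1$ if $\ell=0$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:rough} contains the proof. Adding $M$ gives the conclusion of
\cite{LR} for the observed price. Without cancellation, $S$ has critical
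exponent $H$. With cancellation, it has critical exponent $H+\xi$ if
$\xi<1/2-H$, and it is locally H\"older of every order below $1/2$ if
$\xi\geq1/2-H$.

\begin{remark}[Hypotheses on the solution]
The Gamma-regular solutions of \cite[Definition~5.1]{LR} are linear combinations
of finitely many functions $\cS_\nu^jK$ and of a remainder that is $o(\tau^a)$
at zero and bounded away from the origin. They belong to $\cV$, so
Theorem~\ref{thm:regularity} covers them. It also applies to the kernel of
Theorem~\ref{thm:existence}, whose Gamma-regularity is an additional assumption
in \cite{LR}. The threshold $\xi=1/2-H$ is excluded there by the nonresonance
condition.
\end{remark}

\appendix

\section{Proofs for Section~\ref{sec:limit}}\label{app:limit}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $z=\int e^{-\lambda}\,\nu(\diff\lambda)<1$. Then
\begin{equation*}
\int e^{-\lambda}\,\mu_\alpha(\diff\lambda)
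=\frac{(1-\alpha)z}{1-\alpha z}\longrightarrow0,
\end{equation*}
so $\mu_\alpha((0,R])\to0$ for every $R$. Splitting the integral at a large $R$
gives
\begin{equation}\label{eq:escape}
\sup_{\tau\geq0}\int|f(\tau+\lambda)|\,\mu_\alpha(\diff\lambda)\longrightarrow0
\qquad\text{for every }f\in\cB_0.
\end{equation}
By \eqref{eq:scaled_price} and \eqref{eq:tail}, the function
$\cK_\alpha-\cS_{\mu_\alpha}K$ lies in $\cB_0$ and
\begin{equation*}
\norm{\cK_\alpha-\cS_{\mu_\alpha}K}_\infty
\leq\norm{\cS_{\mu_\alpha}w}_\infty+(1-\alpha)\norm{w}_\infty\longrightarrow0.
\end{equation*}
For (i) and (ii), it therefore suffices to consider $\cS_{\mu_\alpha}K$.

(i) The function $\lambda\mapsto\norm{K}_{L^2(\lambda,\lambda+T)}$ lies in
$\cB_0$, so \eqref{eq:minkowski} and \eqref{eq:escape} give
$\cS_{\mu_\alpha}K\to0$ in $L^2(0,T)$. Hence
$\sup_{t\leq T}\E|X_t^\alpha|^2=\norm{\cK_\alpha}_{L^2(0,T)}^2\to0$.

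(ii) Take $c=\alpha$ in \eqref{eq:split}. The first term is $O(1-\alpha)$ in
$\cY_K^0$, and the second tends to zero in $\cB_0$ by \eqref{eq:escape}.

(iii) The argument for \eqref{eq:neumann} applies with $-\cH$ in place of $\cT$
and $\norm{G'}_1$ in place of $q$. It shows that $\Phi=-K-\cH\Phi$ has a unique
solution in $\cV_0$, which lies in $-K+\cB_0\subset\cY_K^0$. The difference
$x=\Phi_\alpha-\Phi$ solves $x=\cK_\alpha-\cH x$, so \eqref{eq:neumann} also
gives
\begin{equation*}
\norm{\Phi_\alpha-\Phi}_{\cY_K^0}
\leq\norm{\cK_\alpha}_{\cY_K^0}
+\frac{\norm{\cH\cK_\alpha}_\infty}{1-\norm{G'}_1}
\leq C\norm{\cK_\alpha}_{\cY_K^0}\longrightarrow0.
\end{equation*}
The second inequality holds because $\cH$ is bounded on $\cB_0$ and the finitely
many functions $\cH\cS_\nu^jK$, $j<n_0$, are bounded.
\end{proof}

\section{Proofs for Section~\ref{sec:rough}}\label{app:rough}

\subsection{From kernels to paths}

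The next lemma plays the role of \cite[Proposition~B.3]{LR}. Its first part is
the usual scaling computation for fractional Brownian motion \cite{MVN}.

\begin{lemma}[H\"older exponents]\label{lem:holder}
Let $k\in\cV\cap\mathcal C^1((0,\infty))$ and $Z=k\ast\diff B$. Let
$\gamma>-1/2$ and $\rho^*=\min(1,\gamma+1/2)$.
\begin{enumerate}[label=(\alph*)]
\item If $k(\tau)=O(\tau^\gamma)$ and $k'(\tau)=O(\tau^{\gamma-1})$ at zero, then
$Z$ has a modification that is locally H\"older of every order $\rho<\rho^*$.
\item If $\liminf_{\tau\downarrow0}\tau^{-\gamma}|k(\tau)|>0$, then almost surely
$Z$ is locally H\"older of no order $\rho>\rho^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The hypothesis persists when $\gamma$ is lowered, so we may assume
$|\gamma|<1/2$. For $0\leq t<t+\delta\leq T$, It\^o's isometry and a rescaling by
$\delta$ give
\begin{align*}
\E|Z_{t+\delta}-Z_t|^2
&=\int_0^\delta k(s)^2\,\diff s
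+\int_0^t\Bigl(\int_s^{s+\delta}k'(r)\,\diff r\Bigr)^2\diff s\\
&\leq C_T\,\delta^{2\gamma+1}
\Bigl[1+\int_0^\infty\Bigl(\int_s^{s+1}r^{\gamma-1}\,\diff r\Bigr)^2\diff s\Bigr].
\end{align*}
The bracket is finite, since the inner integral is $O(s^\gamma+|\log s|)$ at
zero and $O(s^{\gamma-1})$ at infinity. Kolmogorov's criterion concludes.

(b) Fix $t\geq0$. For small $\delta$, the increment $Z_{t+\delta}-Z_t$ is a
centred Gaussian variable with variance at least
$\int_0^\delta k^2\geq\varepsilon\delta^{2\gamma+1}$, for some $\varepsilon>0$.
If $\rho>\gamma+1/2$, then $\delta^{-\rho}|Z_{t+\delta}-Z_t|\to\infty$ in
probability as $\delta\downarrow0$, hence almost surely along a sequence. If
$\rho>1$, a $\rho$-H\"older path is constant, whereas the increment is almost
surely nonzero. It remains to let $\rho$ range over the rationals above
$\rho^*$.
\end{proof}

\subsection{Behaviour of the kernels at zero}

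\begin{proof}[Proof of Theorem~\ref{thm:regularity}]
Put $h=\cH\phi$, $u=K+\alpha h$ and $v=\cS_\mu u$. By
Proposition~\ref{prop:effective}, we may work with the versions
\begin{equation}\label{eq:uv}
\phi=\frac{v-u}{\sigma},
\qquad
\cK=AK+\frac{gv+h}{\sigma}.
\end{equation}

\emph{The transient term.}
By Lemma~\ref{lem:mapping}, $h$ is bounded and continuous. Thus $u$ is continuous
and $|u(\tau)|\leq C(1+\tau^a)$ on $(0,\infty)$. As this majorant is decreasing,
$v$ obeys the same bound and is continuous by dominated convergence. Hence $\phi$
is continuous and $|\phi(\tau)|\leq C(1+\tau^a)$. It follows that $h=G'\ast\phi$
is $\mathcal C^1$ on $(0,\infty)$, with
\begin{equation}\label{eq:hprime}
h'=G'(0)\phi+G''\ast\phi,
\qquad
|h'(\tau)|\leq C(1+\tau^a),
\end{equation}
where $G''\ast\phi$ is bounded because $G''\in L^1\cap L^\infty$. Therefore $u$
is $\mathcal C^1$, $u'(\tau)\sim a\tau^{a-1}$ at zero, and $u'$ is bounded on
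every $[r,\infty)$ with $r>0$. Differentiating under the integral shows that $v$
is $\mathcal C^1$ with $v'=\cS_\mu u'$. By \eqref{eq:uv}, $\phi$ and $\cK$ are
$\mathcal C^1$ too.

\emph{The horizon average.}
Since $\nu^{\ast n}$ is the Gamma law with shape $n\xi$ and rate $\beta$, the
measure $\mu$ has density $\lambda^{\zeta-1}m(\lambda)$, where
\begin{equation*}
m(\lambda)=(1-c)e^{-\beta\lambda}
\sum_{n\geq1}\frac{c^{n-1}\beta^{n\xi}}{\Gamma(n\xi)}\,\lambda^{n\xi-\zeta}.
\end{equation*}
The series converges uniformly on $[0,1]$, so $m$ is continuous there. If
$\xi<1$, then $m(0)=(1-c)\beta^\xi/\Gamma(\xi)$. The horizons $\lambda>1$
contribute $O(1)$ to $v'(\tau)$. For the others, we substitute $\lambda=\tau x$
and find
\begin{equation*}
\tau^{1-b}v'(\tau)
=\int_0^{1/\tau}\frac{u'(\tau(1+x))}{\tau^{a-1}}\,x^{\zeta-1}m(\tau x)\,\diff x
+O(\tau^{1-b}).
\end{equation*}
We have $|u'(s)|\leq Cs^{a-1}$ on $(0,2]$. For $\tau\leq1$, the integrand is
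thus dominated by $C(1+x)^{a-1}x^{\zeta-1}$, which is integrable on $(0,\infty)$
because $\zeta>0$ and $b<1$. Hence
\begin{equation}\label{eq:vprime}
\lim_{\tau\downarrow0}\tau^{1-b}v'(\tau)
=a\,m(0)\int_0^\infty(1+x)^{a-1}x^{\zeta-1}\,\diff x
=-m(0)\,\frac{\Gamma(\zeta)\Gamma(1-b)}{\Gamma(-a)}.
\end{equation}

\emph{The expansions.}
By \eqref{eq:hprime} and \eqref{eq:vprime}, both $h'$ and $v'$ are
$o(\tau^{a-1})$, so \eqref{eq:uv} gives the derivatives in (i) and (ii). If
$A=0$, then $c=\alpha$ and $\cK'=v'+(1-\alpha)h'$. For $\xi<1$ we have $b-1<a$,
so $h'$ is negligible and \eqref{eq:vprime} gives $\cK'(\tau)\sim L\tau^{b-1}$.
For $\xi\geq1$ we have $b-1=a$, so $\cK'(\tau)=O(\tau^a)$. In every case, the
stated behaviour of $\phi$ or $\cK$ follows by integrating that of its
derivative.

\emph{The exponents.}
Apply both parts of Lemma~\ref{lem:holder}, with $\gamma=a$ in (i) and (ii),
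with $\gamma=b$ in the first and last cases of (iii), and with $\gamma=0$
whenever $\ell\neq0$. If $b=0$ in (iii), use part (a) with every
$\gamma\in(-1/2,0)$ and part (b) with $\gamma=0$. If $\ell=0$ in (iv), use part
(a) with $\gamma=a+1>1/2$.
\end{proof}

\end{document}
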